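# A linear upper bound on the iterative complexity of the Newton-min algorithm with well-chosen stepsizes, under a growing kink tolerance or a scaling of the problem

Claude

*Autonomous unpublished manuscript*

The Newton-min algorithm for the linear complementarity problem "$0\leqslant x\perp(Mx+q)\geqslant0$" may cycle when $M$ is a **P**-matrix. This paper asks how many iterations are needed, in dimension $n$, when the stepsizes are the best possible ones. We first equip the algorithm with a tolerance around the kinks of the min-function. The tolerance must be sufficiently small on a sufficiently large ball and must grow superlinearly at infinity. Then, for every **P**-matrix, every $q$, and every starting point, some real stepsizes yield the exact solution in at most $n+1$ iterations, and some positive stepsizes do so in at most $2n+1$. On some problems, $n$ iterations are necessary. The proof is topological. Without tolerance, we show that $5n+3$ real stepsizes suffice from almost every starting point, provided $M$ is nondegenerate, $q$ is generic, the problem is solvable, and $(M,q)$ is multiplied by a sufficiently small positive scalar. These are existence results, which give no efficient stepsize rule. The case with neither tolerance nor scaling remains open.

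**Keywords:** fixed point iteration, iterative complexity, line search, linear complementarity problem, Newton-min algorithm, **P**-matrix, projective space.

**AMS MSC:** 49M15, 55M20, 65K15, 90C33.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x\in\mathbb R^n$ such that

$$0\leqslant x\perp(Mx+q)\geqslant0, \tag{1.1}$$

that is, for a zero of $F(x):=\min(x,Mx+q)$. The matrix $M$ is *nondegenerate* if its principal minors are nonzero, and is a **P**-*matrix* if they are positive. The latter property holds exactly when (1.1) has a unique solution for every $q$ [7].

For a nondegenerate $M$ and $I\subseteq[1:n]:=\{1,\dots,n\}$, let $x^{(I)}$ be the point that vanishes outside $I$ and satisfies $(Mx^{(I)}+q)_I=0$. The *Newton-min iteration* with stepsize $\alpha$ is

$$x^+=x+\alpha\,\big(x^{(I(x))}-x\big),\qquad I(x):=\{i:x_i>(Mx+q)_i\}. \tag{1.2}$$

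With unit stepsizes, $O(n)$ iterations suffice for **M**-matrices [1, 16]. A similar result holds for strongly contractive absolute value equations [20]; see also [5] for a method that changes one index at a time. For **P**-matrices, the unit-step iteration can cycle [3]. Harker and Pang [12] globalized it by stepping just beyond the first kink of $F$. Dussault, Frappier, and Gilbert [8] proved that, for small jumps, this method takes exactly $n$ iterations from zero on the Fathi problem [9]. They observed nearly the same count with exact line searches and judged it unlikely that better stepsizes would improve the algorithm.

This raises a question that does not depend on a particular line search: *how many iterations are needed if the stepsizes are chosen as well as possible?* A polynomial bound is not obvious. An iteration offers one real parameter, and a line visits only $O(n)$ of the $2^n$ regions on which $I(x)$ is constant. Moreover, the analogous question for the active-set method in convex maximization has a negative answer: some instances require exponentially many iterations under every pivot rule [2].

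We prove a linear bound in two settings.

- **With a tolerance** (theorem 4.1). An index with $0<x_i-(Mx+q)_i<\tau(x)$ is treated as belonging only partly to $I(x)$. The tolerance $\tau$ must be small on a large ball and grow superlinearly at infinity. For every **P**-matrix, every $q$, and every starting point, $n+1$ real stepsizes or $2n+1$ positive ones then suffice. The first bound is optimal to within one iteration (proposition 4.2).
- **Without tolerance** (theorem 5.3). Suppose that $M$ is nondegenerate, $q$ is generic, and (1.1) is solvable. From almost every starting point, $5n+3$ iterations (1.2) with real stepsizes suffice for the equivalent problem $(\gamma M,\gamma q)$, when $\gamma>0$ is small enough. This $\gamma$ corresponds to the free parameter of the primal-dual active set method [14].

The stepsizes depend on global information, may be very large, and need not decrease $\|F\|$. We therefore do not obtain a polynomial algorithm for **P**-matrix problems. For comparison, the best interior point bounds that we know grow with the square root of the handicap of $M$, which can be exponential in the input size [18]. Nor do we settle the question for (1.2) at an arbitrary given scaling.

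To our knowledge, no polynomial bound valid for all **P**-matrices was available for a Newton-min method controlled by its stepsizes alone. The closest results in spirit are the existence of short admissible pivot sequences [11], in which indices are chosen directly, and the $n$-step termination of Richardson's method on symmetric positive definite linear systems [22].

Several ingredients are classical. Mixing the two rows of the Jacobian near a kink is an idea of the Jacobian smoothing methods [6, 17]. The last exact step is the finite termination phenomenon of [10]. Section 3 uses a cup product argument of Lusternik–Schnirelmann type on a tower of projective line bundles, like the towers of [4, 15]. What seems new is that the space of all stepsize choices forms such a tower.

The scheme with tolerance is described in section 2. Section 3 proves a general theorem on fixed point iterations, which is applied in section 4. Section 5 treats the algorithm without tolerance, and section 6 concludes.

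**Notation.** We set $z(x):=x-(Mx+q)$ and denote the Euclidean norm by $\|\cdot\|$. The space $\mathbb R^I$ is identified with the vectors that vanish outside $I$. "Null" and "almost every" refer to the Lebesgue measure.

## 2 The Newton-min-tol algorithmic scheme

In this section, $M$ is a **P**-matrix and $\bar x$ is the solution to (1.1). For $\theta\in[0,1]^n$, consider the linear system in $y$

$$(1-\theta_i)\,y_i+\theta_i\,(My+q)_i=0,\qquad i\in[1:n]. \tag{2.1}$$

**Lemma 2.1 (weighted targets)** *System (2.1) has a unique solution $x^{[\theta]}$, which depends continuously on $\theta$. If $\theta$ is the indicator vector of $I$, then $x^{[\theta]}=x^{(I)}$.*

PROOF. By multilinearity in the rows, the determinant of the system is

$$\sum_{I\subseteq[1:n]}\Big(\prod_{i\in I}\theta_i\Big)\Big(\prod_{i\notin I}(1-\theta_i)\Big)\det M_{II},$$

where the empty minor is $1$. This is a convex combination of positive numbers. Cramer's rule gives the continuity, and the last claim is the definition of $x^{(I)}$. $\square$

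**Definition 2.2 (tolerance and target map)** A *tolerance* is a continuous function $\tau:\mathbb R^n\to(0,\infty)$ such that $\tau(x)/\|x\|\to\infty$ when $\|x\|\to\infty$. The associated weights and *target map* are

$$\theta_i(x):=\min\Big(1,\ \frac{\max(0,z_i(x))}{\tau(x)}\Big),\qquad g(x):=x^{[\theta(x)]}. \tag{2.2}$$

Examples are $\tau(x)=\varepsilon(1+\|x\|^2)$ and $\tau(x)=\varepsilon+\max(0,\|x\|-R)^2$, with $\varepsilon,R>0$.

**Algorithm 2.3 (Newton-min-tol scheme)** A tolerance $\tau$ is fixed once and for all. From an iterate $x$ that does not solve (1.1), the next one is obtained as follows.

1. *Weights.* Compute $\theta(x)$ by (2.2).
2. *Direction.* Solve (2.1) and set $d:=g(x)-x$.
3. *Stepsize.* Choose $\alpha\in\mathbb R$.
4. *New iterate.* Set $x^+:=x+\alpha d$.

**Remarks 2.4** 1) The scheme has no memory and solves one linear system per iteration. The stepsize is its only freedom.

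2) The direction is that of (1.2) unless $0<z_i(x)<\tau(x)$ for some $i$. Hence every finite run of (1.2) is a run of algorithm 2.3 with $\tau(x)=\varepsilon(1+\|x\|^2)$ and $\varepsilon$ small. In particular, a small tolerance does not remove the unit-step cycles of [3].

3) Far from the origin, the direction does differ from that of (1.2), since all the weights tend to zero. Our proof uses this fact.

**Lemma 2.5 (three properties of the target map)** *There are $\varepsilon_0,R_0>0$, depending only on $(M,q)$, such that the following holds for every tolerance satisfying*

$$\tau(x)\leqslant\varepsilon_0\quad\text{whenever }\|x\|\leqslant R_0. \tag{2.3}$$

1) *$g$ is continuous and $g(x)\to0$ when $\|x\|\to\infty$.*
2) *$g$ is constant, equal to $\bar x$, on a neighborhood of $\bar x$.*
3) *$\bar x$ is the only fixed point of $g$.*

PROOF. The set $T:=\{x^{[\theta]}:\theta\in[0,1]^n\}$ is compact and contains $\bar x$. Choose $R_0>\max_{x\in T}\|x\|$. Choose $\sigma>0$ such that every nonzero $|z_i(\bar x)|$ is at least $2\sigma$, and set

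$$U:=\{x:\ \|x\|<R_0,\ \|z(x)-z(\bar x)\|_\infty<\sigma\}.$$

Since $F$ has no zero in the compact set $T\setminus U$, there is $\mu>0$ such that $\|F\|_\infty>\mu$ on that set. Take $\varepsilon_0:=\min(\sigma,\mu)$.

1) The weights are continuous. They tend to zero at infinity, because $z$ is affine and $\tau$ is superlinear. Now use lemma 2.1 and $x^{[0]}=0$.

2) Let $x\in U$ and $i\in[1:n]$. There are three cases.

- If $z_i(\bar x)>0$, then $(M\bar x+q)_i=0$. Also $z_i(x)>\sigma\geqslant\tau(x)$, so that $\theta_i(x)=1$.
- If $z_i(\bar x)<0$, then $\bar x_i=0$ and $\theta_i(x)=0$.
- If $z_i(\bar x)=0$, then $\bar x_i=(M\bar x+q)_i=0$.

Thus $\bar x$ solves (2.1) for $\theta=\theta(x)$.

3) Suppose that $g(x)=x$. Then $x\in T$, and (2.1) gives

$$x_i=\theta_i(x)z_i(x),\qquad (Mx+q)_i=-(1-\theta_i(x))z_i(x).$$

It follows that $F_i(x)=0$ if $z_i(x)\leqslant0$ or $z_i(x)\geqslant\tau(x)$, and that $|F_i(x)|\leqslant\tau(x)$ otherwise. Hence $\|F(x)\|_\infty\leqslant\mu$ and $x\in U$. By point 2, $x=g(x)=\bar x$. $\square$

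## 3 Relaxed fixed point iterations

In this section, $g:\mathbb R^n\to\mathbb R^n$ is any continuous map having a limit $g_\infty\in\mathbb R^n$ when $\|x\|\to\infty$. Such a map is bounded, so it has a fixed point by Brouwer's theorem. We study the iteration

$$x^{k+1}=x^k+\alpha_k\big(g(x^k)-x^k\big). \tag{3.1}$$

The mechanism is visible in dimension 2. Let $\bar x$ be a fixed point and let $x(\alpha)=x^0+\alpha d$ describe the first search line. Then

$$\det\big(x(\alpha)-\bar x,\ g(x(\alpha))-\bar x\big)=\alpha\det(d,\ g_\infty-\bar x)+o(|\alpha|)\qquad(|\alpha|\to\infty).$$

If the last determinant is nonzero, the left-hand side vanishes for some $\alpha$. Then either $x(\alpha)$ is a fixed point or the second search line passes through $\bar x$. In dimension $n$, cohomology replaces the intermediate value theorem.

Let $\mathbb P^n$ be the real projective space. Its points are written $[v:s]$, with $(v,s)\in(\mathbb R^n\times\mathbb R)\setminus\{0\}$, and $x\in\mathbb R^n$ is identified with $[x:1]$. We use three standard facts on singular cohomology with coefficients in $\mathbb Z/2$ [13; section 3.2 and theorem 4D.1].

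- **(H1)** The group $H^1(\mathbb P^n)$ has a single nonzero element $h$, whose restriction to every projective line is nonzero. The complement of a point in $\mathbb P^n$ deformation retracts onto $\mathbb P^{n-1}$, so its $n$th cohomology group vanishes.
- **(H2)** If $X=V_1\cup V_2$ with $V_1,V_2$ open, and if $\xi_i\in H^*(X)$ restricts to zero on $V_i$ for $i=1,2$, then $\xi_1\xi_2=0$.
- **(H3)** (Leray–Hirsch) Let $\pi:X\to Y$ be a fiber bundle whose fiber is a circle, and let $\xi\in H^1(X)$ restrict to a nonzero class on every fiber. Then $H^*(X)$ is a free $H^*(Y)$-module with basis $1,\xi$. In particular, $\xi\,\pi^*\zeta\neq0$ when $\zeta\neq0$.

**Lemma 3.1 ($n$ successive lines fill the space)** *Let $\Omega\subseteq\mathbb P^n$ and let $a,b:\Omega\to\mathbb P^n$ be continuous, with $a(y)\neq b(y)$ for all $y$. Suppose that $a$ is homotopic to the inclusion and $b$ to a constant map. Denote by $\Lambda(y)$ the projective line through $a(y)$ and $b(y)$. Let $C_0,\dots,C_n\subseteq\mathbb P^n$ be such that $C_0\neq\varnothing$ and, for $k<n$,*

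$$C_k\subseteq\Omega\qquad\text{and}\qquad\Lambda(y)\subseteq C_{k+1}\ \text{ for all }y\in C_k.$$

*Then $C_n=\mathbb P^n$.*

PROOF. For $k=0,\dots,n$, we construct a space $X_k$ and a continuous map $\varphi_k:X_k\to\mathbb P^n$ with values in $C_k$, such that $\xi_k:=\varphi_k^*h$ satisfies

$$(\xi_k)^k\neq0. \tag{3.2}$$

For $k=0$, take for $X_0$ a point of $C_0$; then (3.2) reads $1\neq0$. Given $X_{k-1}$ and $\varphi_{k-1}$, set

$$X_k:=\{(p,y)\in X_{k-1}\times\mathbb P^n:\ y\in\Lambda(\varphi_{k-1}(p))\},\qquad\pi(p,y):=p,\qquad\varphi_k(p,y):=y.$$

The values of $\varphi_k$ lie in $C_k$.

Locally in $p$, the points $a(\varphi_{k-1}(p))$ and $b(\varphi_{k-1}(p))$ have continuous representatives $\tilde a(p),\tilde b(p)\in\mathbb R^{n+1}$, which are linearly independent. The map

$$(p,[s:t])\mapsto\big(p,[s\tilde a(p)+t\tilde b(p)]\big)$$

is a local trivialization of $\pi$. Hence $\pi$ is a circle bundle. Since $\varphi_k$ maps each fiber homeomorphically onto a projective line, (H1) shows that (H3) applies to $\xi_k$.

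Let $V_1$ and $V_2$ be the open subsets of $X_k$ on which $s\neq0$ and $t\neq0$ respectively. They cover $X_k$. For $r\in[0,1]$, consider

$$[s\tilde a+rt\tilde b]\ \text{ on }V_1,\qquad[rs\tilde a+t\tilde b]\ \text{ on }V_2.$$

These points do not depend on the chosen representatives, because $s\tilde a$ and $t\tilde b$ are the components of a representative of $y$ in the direct sum $\mathbb R\tilde a\oplus\mathbb R\tilde b$. They therefore define homotopies on $V_1$ and $V_2$.

On $V_1$, the map $\varphi_k$ is thus homotopic to $a\circ\varphi_{k-1}\circ\pi$, hence to $\varphi_{k-1}\circ\pi$. On $V_2$, it is homotopic to $b\circ\varphi_{k-1}\circ\pi$, hence to a constant. So $\xi_k-\pi^*\xi_{k-1}$ vanishes on $V_1$ and $\xi_k$ vanishes on $V_2$. By (H2),

$$(\xi_k)^2=\xi_k\,\pi^*\xi_{k-1}.$$

Repeated use of this identity gives $(\xi_k)^k=\xi_k\,\pi^*\big((\xi_{k-1})^{k-1}\big)$. This class is nonzero by (H3) and the induction hypothesis, which proves (3.2).

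If $\varphi_n$ omitted a point of $\mathbb P^n$, (H1) would give $(\xi_n)^n=0$. Hence $\varphi_n$ is onto and $C_n=\mathbb P^n$. $\square$

**Theorem 3.2 (a number of steps independent of the accuracy)** *Let $g:\mathbb R^n\to\mathbb R^n$ be continuous and have a finite limit at infinity. Let $x^0\in\mathbb R^n$.*

1) *Some fixed point of $g$ is a limit of points that (3.1) reaches from $x^0$ in at most $n$ iterations with real stepsizes.*
2) *Some fixed point of $g$ is a limit of points that (3.1) reaches from $x^0$ in at most $2n$ iterations with positive stepsizes.*

PROOF. Giving $g$ the value $g_\infty$ at the points $[v:0]$ extends it to a continuous map $\mathbb P^n\to\mathbb R^n$. Let $\Omega$ be the complement in $\mathbb P^n$ of the set of fixed points.

Let $\mathcal R_k$ be the set of points reached in at most $k$ real steps (case 1) or at most $2k$ positive steps (case 2), and let $C_k$ be its closure in $\mathbb P^n$. These sets increase with $k$, and we must show that $C_n$ contains a fixed point. We may thus assume that $C_k\subseteq\Omega$ for $k<n$. In each case, we define maps $a$ and $b$ as in lemma 3.1 such that

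$$\Lambda(x)\subseteq C_{k+1}\qquad\text{for all }x\in\mathcal R_k\text{ and }k<n. \tag{3.3}$$

*Case 1.* Take $a(y):=y$ and $b(y):=[g(y):1]$. These points are distinct on $\Omega$. The map $b$ is homotopic to a constant, since its values lie in $\mathbb R^n$. For $x\in\mathcal R_k$, the line $\Lambda(x)$ is the closure of the search line at $x$, which gives (3.3).

*Case 2.* For $y=[v:s]\in\Omega$, take

$$a(y):=[v-s\,g(y):0],\qquad b(y):=[g_\infty:1].$$

The vector $v-s\,g(y)$ is nonzero because $y$ is not a fixed point, and clearly $a(y)\neq b(y)$. The formula $[v-rs\,g(y):(1-r)s]$, for $r\in[0,1]$, defines a homotopy from the inclusion to $a$.

For $x\in\mathcal R_k$ and $d:=g(x)-x\neq0$, the line $\Lambda(x)$ is the closure of $g_\infty+\mathbb Rd$. Given $t\in\mathbb R$, take the stepsizes $\lambda$ and $1-t/\lambda$, which are positive for large $\lambda$. They produce

$$x'=x+\lambda d\qquad\text{and}\qquad x''=g(x')+\frac t\lambda\big(x'-g(x')\big).$$

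When $\lambda\to\infty$, the point $x''$ tends to $g_\infty+td$. This gives (3.3).

In both cases, (3.3) extends from $\mathcal R_k$ to $C_k$. Indeed, if $x^m\to y\in\Omega$, the continuity of $a$ and $b$ implies that every point of $\Lambda(y)$ is a limit of points of the lines $\Lambda(x^m)$, and $C_{k+1}$ is closed. Lemma 3.1 now gives $C_n=\mathbb P^n$, which contains a fixed point. $\square$

**Remark 3.3** Boundedness of $g$ would not be enough. Let $Q$ be the rotation of $\mathbb R^2$ by a right angle and let $g(x):=Qx/\max(1,\|x\|)$, whose only fixed point is $0$. Since $g(x)\perp x$, the line through $x\neq0$ and $g(x)$ stays at distance at least $\min(1,\|x\|)/\sqrt2$ from $0$. Hence $\|x^k\|\geqslant2^{-k/2}\min(1,\|x^0\|)$ for all stepsizes.

## 4 An upper bound on the iterative complexity

The main result follows by combining the last two sections.

**Theorem 4.1 (upper bound for the Newton-min-tol scheme)** *Let $M\in\mathbb R^{n\times n}$ be a **P**-matrix and $q\in\mathbb R^n$. There are $\varepsilon_0,R_0>0$ such that, for every tolerance satisfying (2.3) and every starting point,*

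1) *some real stepsizes make algorithm 2.3 find the exact solution to (1.1) in at most $n+1$ iterations,*
2) *some positive stepsizes make it do so in at most $2n+1$ iterations.*

PROOF. Take $\varepsilon_0$ and $R_0$ from lemma 2.5. By points 1 and 3 of that lemma, theorem 3.2 applies and its fixed point is $\bar x$. Hence at most $n$ real steps, or $2n$ positive ones, lead into the neighborhood of $\bar x$ on which $g=\bar x$. One more iteration with $\alpha=1$ yields $\bar x$. $\square$

**Proposition 4.2 (a lower bound valid for all stepsizes)** *Let $M$ be the tridiagonal matrix with $2$ on its diagonal and $-1$ on the two adjacent diagonals, which is symmetric positive definite. Let $q=(-1,0,\dots,0)$ and $x^0=0$. For every tolerance and all real stepsizes, algorithm 2.3 needs at least $n$ iterations. The same holds for (1.2).*

PROOF. Suppose that $x_i=0$ for all $i>k$, where $k\geqslant0$. For $i>k+1$, we have $(Mx+q)_i=0$, hence $z_i(x)=0$. In both algorithms, the $i$th component of the target is then zero. By induction, $x^k_i=0$ for all $i>k$. The solution is $\bar x_i=(n+1-i)/(n+1)$, and its last component is nonzero. $\square$

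Thus, in the setting of theorem 4.1, the worst case over all **P**-matrix problems of the shortest run is $n$ or $n+1$.

The upper bound depends on the dimension and not on the number of kinks. To make this precise, let $f_{ij}:\mathbb R^n\to\mathbb R$ be affine, for $i\in[1:n]$ and $j\in[1:m]$, and set $G_i:=\min_jf_{ij}$. Assume that, for every nonnegative $n\times m$ matrix $\omega$ with unit row sums, the system

$$\textstyle\sum_j\omega_{ij}f_{ij}(y)=0,\qquad i\in[1:n], \tag{4.1}$$

has a nonsingular matrix (see the row $\mathcal W$-property in [21]). Given a tolerance $\tau$, let $g(x)$ be the solution to (4.1) when the $i$th row of $\omega$ is proportional to the numbers $\max(0,\tau(x)+G_i(x)-f_{ij}(x))$.

**Corollary 4.3 (any number of pieces)** *Under this assumption, there are $\varepsilon_0,R_0>0$ with the following property. For every tolerance satisfying (2.3) and every $x^0$, iteration (3.1) reaches a zero of $G$ with at most $n+1$ suitable real stepsizes, or $2n+1$ suitable positive ones.*

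PROOF. The weights are continuous and tend to $1/m$ at infinity, so theorem 3.2 applies to $g$. The set $T$ of the solutions to all the systems (4.1) is compact. Choose $R_0>\max_{x\in T}\|x\|$.

Each zero of $G$ solves (4.1) for a $0$–$1$ matrix $\omega$. The zeros are therefore finitely many and lie in $T$. For some $\sigma>0$, each zero $\bar x$ has an open neighborhood, inside the ball of radius $R_0$, on which $f_{ij}-G_i>\sigma$ whenever $f_{ij}(\bar x)\neq0$. If $\varepsilon_0\leqslant\sigma$, these pieces have weight zero there, so $g=\bar x$ on that neighborhood. Let $U$ be the union of these neighborhoods, and decrease $\varepsilon_0$ so that $\|G\|_\infty>\varepsilon_0$ on $T\setminus U$.

A fixed point $x$ of $g$ lies in $T$, and $0$ is a convex combination of numbers in $[G_i(x),G_i(x)+\tau(x)]$ for each $i$. Hence $\|G(x)\|_\infty\leqslant\varepsilon_0$ and $x\in U$. By theorem 3.2, the iterates can be led into $U$, after which a unit step gives a zero of $G$. $\square$

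The assumption holds for the Bellman equation of a discounted Markov decision process with $n$ states, since the matrix of (4.1) is then strictly diagonally dominant. In that case, (3.1) is a relaxed and softened form of policy iteration [19]. The bounds depend neither on the number of actions nor on the discount factor.

## 5 The algorithm without tolerance

We now return to iteration (1.2). In this section, $M$ is only assumed to be nondegenerate, and

$$x^{(I)}_i\neq0\qquad\text{for all }I\subseteq[1:n]\text{ and }i\in I. \tag{5.1}$$

This holds for all $q$ outside a finite union of hyperplanes.

Replacing $(M,q)$ by $(\gamma M,\gamma q)$, with $\gamma>0$, changes neither the solutions nor the points $x^{(I)}$. Call $x$ *regular* if it has no zero component, and set $S(x):=\{i:x_i>0\}$. At a regular point, the scaled problem has $I(x)=S(x)$ for all small $\gamma$. With $\rho:=1-\alpha$, iteration (1.2) then becomes

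$$x^+=N_\rho(x):=c+\rho\,(x-c),\qquad c:=x^{(S(x))}.$$

A *sign path* is a finite sequence of regular points, each obtained from the previous one by some $N_\rho$. Its length is its number of steps. We use three immediate observations.

- $N_\rho$ multiplies the negative components of $x$ by $\rho$.
- If $x$ is regular, so is $N_\rho(x)$ for all but finitely many $\rho$.
- A small change in the values of $\rho$ preserves all the signs along a sign path.

The idea is to make the components negative one at a time, with sizes of our choice, and then to reflect the point through the origin. The components that were made smallest can afterwards be removed from $S(x)$.

**Lemma 5.1 (removing small components)** *Let $x^m\to u$ be a sequence of regular points with $S(x^m)=J$ for all $m$. For some $m$, a sign path of length at most $|J\setminus S(u)|$ leads from $x^m$ to a point $x$ with $S(x)=S(u)$.*

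PROOF. We have $S(u)\subseteq J$ and argue by induction on $|J\setminus S(u)|$, the case $J=S(u)$ being trivial. Take $j\in J\setminus S(u)$ and set $c:=x^{(J)}$. Then $x^m_j\to0$, and $c_j\neq0$ by (5.1).

The $j$th component of $N_\rho(x^m)$ changes sign at $\rho=c_j/(c_j-x^m_j)$, which tends to $1$. We can thus choose $\rho_m\to1$ such that $N_{\rho_m}(x^m)$ is regular and has a negative $j$th component. These new points tend to $u$. For large $m$, their set of positive components lies between $S(u)$ and $J\setminus\{j\}$. Extract a subsequence on which this set is constant and apply the induction hypothesis. $\square$

**Lemma 5.2 (creating prescribed negative components)** *There are a null set $Z\subseteq\mathbb R^n$ and a number $\delta>0$ with the following property. For every $x>0$ outside $Z$, there are $J\subseteq[1:n]$ and $u\in\mathbb R^J$ such that*

1) *$u_j>x^{(J)}_j>0$ for all $j\in J$,*
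2) *$J=\varnothing$ if $\|x\|_\infty\leqslant\delta$,*
3) *for every sufficiently small vector $\eta>0$, a sign path of length $n-|J|$ leads from $x$ to a point $y(\eta)$ with $S(y(\eta))=J$. When $\eta\to0$, one has $y(\eta)\to u$, and $y_j(\eta)/\eta_j$ has a finite negative limit for each $j\notin J$.*

PROOF. For $j\in I$, $c:=x^{(I)}$, and $v\in\mathbb R^I$ with $v_j\neq c_j$, define the central projection

$$\pi_{I,j}(v):=c+\frac{c_j}{c_j-v_j}\,(v-c)\in\mathbb R^{I\setminus\{j\}}.$$

For fixed $v_j$, this is an invertible affine function of the other components, by (5.1). By Fubini's theorem, preimages of null sets under $\pi_{I,j}$ are null. Hence $Z_\varnothing:=\varnothing$ and

$$Z_I:=\bigcup_{j\in I}\Big(\{v\in\mathbb R^I:\ v_j=0\text{ or }v_j=x^{(I)}_j\}\ \cup\ \pi_{I,j}^{-1}(Z_{I\setminus\{j\}})\Big)$$

define null subsets of the spaces $\mathbb R^I$. Set $Z:=Z_{[1:n]}$.

1) Start from $u^0:=x$ and $I_0:=[1:n]$. Suppose that $u^k\in\mathbb R^{I_k}\setminus Z_{I_k}$ is positive on $I_k$, and let $c:=x^{(I_k)}$. If $0<c_j<u^k_j$ for all $j\in I_k$, stop with $J:=I_k$ and $u:=u^k$.

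Otherwise, some $j\in I_k$ has $c_j<0$ or $c_j>u^k_j$. The $j$th component of $c+\rho(u^k-c)$ then vanishes at a positive value of $\rho$. Move $\rho$ from $1$ towards that value, and stop at the first $\rho_k>0$ for which a component $j_k\in I_k$ vanishes. Set

$$I_{k+1}:=I_k\setminus\{j_k\},\qquad u^{k+1}:=\pi_{I_k,j_k}(u^k).$$

The point $u^{k+1}$ is nonnegative and lies outside $Z_{I_{k+1}}$, so it is positive on $I_{k+1}$. The process stops after $n-|J|$ steps.

2) Let $\sigma>0$ and $\Gamma$ be the smallest and the largest of the numbers $|x_i^{(I)}|$ with $i\in I$. If $\|u^k\|_\infty\leqslant\sigma/2$, then

$$|1-\rho_k|=\frac{u^k_{j_k}}{|c_{j_k}-u^k_{j_k}|}\leqslant\frac{2\|u^k\|_\infty}{\sigma}\leqslant1,$$

so that $\|u^{k+1}\|_\infty\leqslant(2+2\Gamma/\sigma)\|u^k\|_\infty$. Take $\delta:=(\sigma/2)(2+2\Gamma/\sigma)^{-n}$. If $\|x\|_\infty\leqslant\delta$, then $\|u\|_\infty\leqslant\sigma/2$, and point 1 forces $J=\varnothing$.

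3) Set $y^0:=x$ and $y^{k+1}:=N_{\rho_k(\eta)}(y^k)$, where, with $j:=j_k$ and $c:=x^{(I_k)}$,

$$\rho_k(\eta):=\frac{c_j+\eta_j}{c_j-y^k_j}.$$

By induction on $k$, we have $\rho_k(\eta)\to\rho_k>0$ and $y^k\to u^k$ when $\eta\to0$. The same induction shows that, for small $\eta$, the point $y^k$ is regular, $S(y^k)=I_k$, and $y^{k+1}_{j_k}=-\eta_{j_k}$. Each later step multiplies this component by a factor having a positive limit. The last point of the path is the required $y(\eta)$. $\square$

**Theorem 5.3 (upper bound for the scaled Newton-min algorithm)** *Let $M$ be nondegenerate and suppose that (5.1) holds. For almost every $x^0$, there is $\gamma_0>0$ with the following property. For every $I\subseteq[1:n]$ and $\gamma\in(0,\gamma_0)$, some real stepsizes make iteration (1.2), applied to $(\gamma M,\gamma q)$, reach $x^{(I)}$ from $x^0$ in at most $5n+3$ iterations. In particular, any solution to (1.1) can be reached in this way.*

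PROOF. Call a sign path *rational* if its values of $\rho$ are nonzero rational numbers. Every sign path can be perturbed into a rational one with the same signs. The points of a rational path starting at $x^0$ have the form $rx^0+b$, where $r\neq0$ and $(r,b)$ belongs to a countable set independent of $x^0$. Hence, for almost every $x^0$, this point is regular and no rational path starting from it meets $Z$. Fix such an $x^0$ and a set $I$. We build a sign path in three stages.

*Stage 1: reaching a positive point in at most $n+1$ steps.* Let $x$ be the current point and $c:=x^{(S(x))}$. If $c$ has a negative component, a small rational $\rho>0$ strictly decreases $S(x)$. Otherwise, $c$ is positive on $S(x)$ by (5.1), and a small rational $\rho<0$ gives a positive point. This point is outside $Z$.

*Stage 2: reaching a negative point in at most $2n-1$ steps.* Apply lemma 5.2. If $J=\varnothing$, then $y(\eta)<0$ after $n$ steps. Otherwise, point 1 of that lemma allows us to fix $\rho<0$ such that $x^{(J)}+\rho(u-x^{(J)})$ is negative on $J$. This point has no positive component. It is the limit of the regular points $N_\rho(y(\eta))$, whose positive components are those outside $J$. By lemma 5.1, a negative point is reached after at most $2(n-|J|)+1\leqslant2n-1$ steps in this stage.

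*Stage 3: reaching a point $x$ with $S(x)=I$ in at most $2n+2$ steps.* Perturb the path built so far into a rational one. At a negative point, $N_\rho$ is the multiplication by $\rho$. One step with a small rational $\rho<0$ thus gives a positive point outside $Z$ with infinity norm at most $\delta$.

Apply lemma 5.2, now with $J=\varnothing$, taking $\eta_j:=t$ for $j\in I$ and $\eta_j:=t^2$ otherwise. After $n$ steps, we are at $y(\eta)<0$. One step with $\rho=-1/t$ gives the positive point $-y(\eta)/t$. When $t\to0$, it tends to a point whose positive components are exactly those in $I$. Lemma 5.1 completes the stage in at most $n$ steps.

The path consists of finitely many regular points, so it is a run of (1.2) on $(\gamma M,\gamma q)$ for all small $\gamma>0$. A final unit step gives $x^{(I)}$. The number of iterations is at most

$$(n+1)+(2n-1)+(2n+2)+1=5n+3.$$

There are finitely many sets $I$, so one $\gamma_0$ serves for all of them. Finally, a solution $\bar x$ to (1.1) equals $x^{(I)}$ for $I=S(\bar x)$. $\square$

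## 6 Conclusion

With a small tolerance that grows superlinearly at infinity, every **P**-matrix LCP can be solved from every starting point by at most $n+1$ well-chosen real stepsizes. The count $n$, found in [8] for one scheme on one problem, is thus within one unit of a general upper bound for this variant. A linear bound also holds without tolerance, for generic $q$ and almost every starting point, after a suitable scaling.

Two questions are left open. The first is whether polynomially many real stepsizes suffice for (1.2) on **P**-matrices with neither tolerance nor scaling. Theorem 3.2 does not apply there, since the target map is discontinuous and has in general no limit at infinity. The second is whether short stepsize sequences can be found efficiently without knowing the solution.
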